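# On Optimal Indefinite Polynomial Preconditioners and Best Approximation of the Sign Function

Claude

*Autonomous unpublished manuscript*

Let $A$ be a Hermitian matrix with spectrum in $[a,b]\cup[c,d]$, where $c<d<0<a<b$. Freund obtained the optimal indefinite polynomial preconditioners for the minimal residual method by minimizing an asymptotic convergence factor over a two-parameter family of Chebyshev approximation problems. We ask whether both parameters are needed. For preconditioners $s$ of degree less than $l$, it is shown that one parameter suffices if $l(a-d)\le 2\sqrt{(b-a)(d-c)}$. In this range, every optimal $\lambda s(\lambda)$ is a multiple of $P(\lambda)-P(0)$, where $P$ is a best weighted approximation to the sign function. For arbitrary $l$, polynomials of this form attain at least half of the optimal convergence rate. The fraction one half cannot be increased uniformly in $l$, and the degree bound is sharp up to an absolute constant factor. Finally, one of the optimal values tabulated by Freund is shown not to be minimal.

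**Subject Classification:** AMS(MOS): 65F10, 41A10, 30C85.

**Key words:** Minimal residual method, polynomial preconditioning, asymptotic convergence factor, sign function, Green's function.

## 1. Introduction

Polynomial preconditioning replaces the coefficient matrix $A$ of a linear system by $As(A)$. Suppose that $A$ is Hermitian, with spectrum contained in

$$S=[a,b]\cup[c,d],\qquad c<d<0<a<b. \tag{1}$$

The usual choice of $s$ makes $As(A)$ positive definite, see de Boor and Rice [3] and Ashby, Manteuffel, and Saylor [1]. For a recent treatment based on GMRES polynomials, see Henson and Morgan [9].

Freund [7] (see also [8]) studied the alternative. A real polynomial $s$ of degree less than $l$ is an *indefinite polynomial preconditioner* if $p(\lambda)=\lambda s(\lambda)$ is positive on $[a,b]$ and negative on $[c,d]$. The image $\bar S=p(S)=[\bar a,\bar b]\cup[\bar c,\bar d]$ is then again of the form (1). Let $\kappa(s)$ be the asymptotic convergence factor of the minimal residual method for $\bar S$. One calls $s$ *optimal* if it minimizes $\kappa(s)$. By [7, Theorem 4], a suitably scaled optimal $s$ solves

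$$\gamma_l(\mu,w)=\min_{\deg s<l}\ \max\Bigl\{\max_{[a,b]}|1-\lambda s(\lambda)|,\ w\max_{[c,d]}|\mu-\lambda s(\lambda)|\Bigr\} \tag{2}$$

with the parameters

$$\mu=\frac{\bar c+\bar d}{\bar a+\bar b},\qquad w=\frac{\bar b-\bar a}{\bar d-\bar c}. \tag{3}$$

In [7], these are found by numerical minimization of a nonsmooth function of two variables, and the computed values vary irregularly with $l$. The convergence factor of a given pair of intervals is well understood, see Fischer [6] and Schiefermayr [14]. We know of no result that locates the optimal pair $(\mu,w)$.

In this paper, we ask whether $\mu$ is determined by $w$. There is a natural candidate for such a relation. Drop the constraint $p(0)=0$, compute the best approximation $P_w$ to $\operatorname{sgn}\lambda$ with weight $w$ on $[c,d]$, and subtract $P_w(0)$ afterwards. We prove that all optimal preconditioners arise in this way if

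$$l\,(a-d)\le 2\sqrt{(b-a)(d-c)}. \tag{4}$$

If $S=-S$, then (4) admits all $l\le b/a-1$, that is, essentially all degrees below the condition number. For the example in [7], it admits all $l\le12$. Without (4), the construction can fail to be optimal, but it loses at most a factor 2 in the rate $-\log\kappa$. We also show that this factor, and the order of the bound (4), cannot be improved.

Up to a change of variable, the $P_w$ are the equiripple lowpass filters of Parks and McClellan [10], whose transition band was studied in [11]. For $w=1$, Eremenko and Yuditskii [5] determined their structure and asymptotics. A classical zero counting argument shows that $P_w$ moves both image intervals as far from the origin as their lengths permit. This does not settle the question, because moving an interval away from the origin can *increase* the convergence factor. The main work is to prove that this does not happen under (4).

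Section 2 contains estimates for Green's functions, and Section 3 treats the polynomials $P_w$. In Section 4, we study the translation of one interval. The main theorem is proved in Section 5 and its sharpness in Section 6. Section 7 returns to the example of [7], and Section 8 gives our conclusions.

Throughout, $\Pi_l$ denotes the real polynomials of degree at most $l$, and $T_n$ is the $n$th Chebyshev polynomial. For a set (1), we write

$$\alpha=b-a,\quad \beta=d-c,\quad \delta=a-d,\qquad \rho_+(S)=\frac{\delta^2}{\alpha(\delta+\beta)},\quad \rho_-(S)=\frac{\delta^2}{\beta(\delta+\alpha)} .$$

Bars mark the corresponding quantities for $\bar S$. Stars mark those for $S^*=\{1/\lambda\mid\lambda\in S\}$, so that $\alpha^*=1/a-1/b$ and $\beta^*=1/c-1/d$.

## 2. Green's functions. Basic estimates

Let $g_S(z,x)$ be the Green's function of $\hat{\mathbb C}\setminus S$ with pole $x$. Set $g_S=g_S(\cdot,\infty)$ and $G(S)=g_S(0)$. The asymptotic convergence factor of $S$ is $e^{-G(S)}$ [4], and hence $\kappa(s)=e^{-G(\bar S)}$.

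The quantity $G$ is a smooth function of the endpoints, and it decreases when $S$ is enlarged. It is invariant under scaling, reflection, and $S\mapsto S^*$. For a single interval $I$ and real $x$, one has $g_I(x)=\operatorname{arcosh}(1+2\operatorname{dist}(x,I)/|I|)$.

Let $\omega_S$ be the harmonic measure of $[a,b]$, and let $H(y)=(y-a)(y-b)(y-c)(y-d)$. The following facts are standard, see [5, 6, 13].

**Proposition 1.**

*a) Let $\xi$ be the mean of $y$ over $(d,a)$ with respect to $dy/\sqrt{H}$. For $d\le x\le a$,*

$$g_S(x)=\int_d^x\frac{\xi-y}{\sqrt{H(y)}}\,dy,\qquad \omega_S(x)=\int_d^x\frac{dy}{\sqrt{H(y)}}\Big/\int_d^a\frac{dy}{\sqrt{H(y)}} .$$

*The equilibrium measure of $S$ has the density $|y-\xi|/(\pi\sqrt{|H(y)|})$.*

*b) Let $U$ be subharmonic in $\mathbb C$ with $U\le l\log|z|+O(1)$ at infinity. If $U\le M_+$ on $[a,b]$ and $U\le M_-$ on $[c,d]$, then $U\le l\,g_S+M_+\omega_S+M_-(1-\omega_S)$.*

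*c) If $[c,d]$ tends to a nondegenerate interval $I\subset(-\infty,0)$ and $[a,b]$ tends to a positive point, then $G(S)\to g_I(0)$.*

Next, set $\chi(S)=\sqrt{ad/(bc)}$. The case $\alpha=\beta$ of part b) below is classical.

**Lemma 1.**

*a) $G(S)\le 2\operatorname{artanh}\chi(S)$.*

*b) If $(\alpha-\beta)(\alpha^*-\beta^*)\ge0$, then $G(S)\ge\operatorname{artanh}\chi(S)$. Equality holds if the product vanishes.*

*c) With $X=g_{[a,b]}(d)$ and $Y=g_{[c,d]}(a)$, one has $G(S)\le \frac{X}{X+Y}\,g_{[c,d]}(0)$.*

**Proof:** Let $F(z)=\sqrt{(z-a)/(z-b)}\,\sqrt{(z-d)/(z-c)}$, with principal roots. The arguments of the two factors have opposite signs. Hence $\operatorname{Re}F>0$ off $S$, and the boundary values of $F$ are imaginary. The solutions of $F=1$ are $\infty$ and $z_1=(bc-ad)/(\alpha-\beta)\notin[c,b]$, where $z_1=\infty$ if $\alpha=\beta$. Therefore

$$\log\left|\frac{1+F}{1-F}\right|=g_S+g_S(\cdot,z_1),\qquad 2\operatorname{artanh}\chi(S)=G(S)+g_S(0,z_1).$$

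This proves a), and also b) for $\alpha=\beta$.

If $\alpha\ne\beta$, set $r^2=(z_1-a)(z_1-d)=(z_1-b)(z_1-c)$. Reflection in the circle $|z-z_1|=r$ exchanges the two intervals, and it exchanges $z_1$ and $\infty$. Thus $g_S-g_S(\cdot,z_1)$ vanishes on the circle, and by the maximum principle it is nonnegative outside. Now b) follows from

$$z_1^2-r^2=abcd\,\frac{\alpha^*-\beta^*}{\alpha-\beta}.$$

For c), consider

$$V=\frac{X\,g_{[c,d]}+Y\,g_{[a,b]}-XY}{X+Y}. \tag{5}$$

This function is nonnegative on $S$, harmonic off $S$, and equal to $\log|z|+O(1)$ at infinity. Hence $g_S\le V$. It remains to use $g_{[a,b]}(0)\le X$. ■

The second lemma limits how far a polynomial can separate the two intervals.

**Lemma 2.** *Every indefinite polynomial preconditioner $s\in\Pi_{l-1}$ satisfies*

$$4\rho_\pm(\bar S)\le\exp\bigl(2l\sqrt{\rho_\pm(S)}\bigr).$$

**Proof:** By reflection, it suffices to treat $\rho_+$. Define $d'\in(c,d)$ by

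$$\frac1{d-d'}=\frac1\beta+\frac1\delta-\frac1{\delta+\alpha},$$

and let $S'=[a,b]\cup[c,d']$. The map $z\mapsto1/(z-d)$ takes $S'$ to two intervals of equal length, so $\omega_{S'}(d)=1/2$. Applying Lemma 1 b) to the shifted set $S'-d$, we obtain

$$\coth^2 g_{S'}(d)=\frac{(\delta+\alpha)\beta}{\delta(d-d')}=1+\frac1{\rho_+(S)} .$$

Thus $g_{S'}(d)=\operatorname{arsinh}\sqrt{\rho_+(S)}\le\sqrt{\rho_+(S)}$.

Let $B_0$ and $B$ be the values of $g_{[\bar a,\bar b]}$ at $\bar d$ and $\bar c$. The function $U(z)=g_{[\bar a,\bar b]}(zs(z))$ vanishes on $[a,b]$, and $B_0\le U\le B$ on $[c,d]$. Proposition 1 b) for $S'$ gives

$$B_0\le U(d)\le l\sqrt{\rho_+(S)}+B/2 .$$

Put $x=\bar\delta/\bar\alpha$ and $y=(\bar\delta+\bar\beta)/\bar\alpha>x$. Then $e^{B_0}\ge4x+1$ and $e^B\le4y+2$, and hence

$$e^{2B_0-B}\ge\frac{16x^2+8x}{4y+2}\ge\frac{4x^2}{y}=4\rho_+(\bar S).\qquad■$$

## 3. A one-parameter family of Chebyshev approximation problems

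Let $w>0$, and let $W=1$ on $[a,b]$ and $W=w$ on $[c,d]$. We denote by $P_w$ the unique solution of

$$\epsilon=\epsilon(w)=\min_{P\in\Pi_l}\ \max_{\lambda\in S}\ W(\lambda)\,|\operatorname{sgn}\lambda-P(\lambda)| . \tag{6}$$

The oscillation of a function on an interval is its maximum minus its minimum. The next theorem is proved by the comparison method of Chebyshev and Markov. For $w=1$, part a) is contained in [5, Section 3].

**Theorem 1.** *Let $l\ge1$ and $w>0$.*

*a) $P_w'>0$ on $[d,a]$. Moreover, $P_w(a)=1-\epsilon$ and $P_w(d)=-1+\epsilon/w$.*

*b) If $p\in\Pi_l$ has oscillation at most $2\epsilon$ on $[a,b]$ and at most $2\epsilon/w$ on $[c,d]$, then $|p'|\le P_w'$ on $[d,a]$.*

**Proof:** Clearly $\epsilon>0$. By the alternation theorem [2], the weighted error takes the values $\pm\epsilon$ alternately at points $\lambda_0<\dots<\lambda_{l+1}$ of $S$. These cannot all lie in one interval. Otherwise $P_w-1$ or $P_w+1$ would have $l+1$ zeros, and the error would vanish on that interval.

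Choose $k$ with $\lambda_{k-1}\le d<a\le\lambda_k$, and let $\sigma$ be the sign of $1-P_w(\lambda_k)$. Then

$$(-1)^{j-k}\sigma\bigl(P_w(\lambda_j)-P_w(\lambda_{j-1})\bigr)=-2\epsilon/W(\lambda_j)\qquad(1\le j\le l+1,\ j\ne k).$$

Let $p$ be as in b), and set $D=\sigma P_w+\vartheta p$ with $|\vartheta|<1$. For each $j\neq k$, the mean value theorem gives $\eta_j\in(\lambda_{j-1},\lambda_j)$ with $(-1)^{j-k}D'(\eta_j)<0$. Suppose that $D'(\eta_k)\le0$ for some $\eta_k\in[\lambda_{k-1},\lambda_k]$. Then the divided difference of $D'$ at $\eta_1,\dots,\eta_{l+1}$ is nonzero, which is impossible for $D'\in\Pi_{l-1}$. Hence

$$\sigma P_w'+\vartheta p'>0\quad\text{on }[\lambda_{k-1},\lambda_k]. \tag{7}$$

First take $\vartheta=0$. If $\sigma=-1$, then $P_w$ would decrease from $-1-\epsilon/w$ to $1+\epsilon$, which is absurd. So $\sigma=1$, and $P_w$ increases strictly from $-1+\epsilon/w$ to $1-\epsilon$ on $[\lambda_{k-1},\lambda_k]$. The first value is the maximum of $P_w$ on $[c,d]$, and the second is its minimum on $[a,b]$. This forces $\lambda_{k-1}=d$ and $\lambda_k=a$, and proves a). Part b) follows from (7) as $\vartheta\to\pm1$. ■

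**Definition 1.** *The polynomial $s_w(\lambda)=(P_w(\lambda)-P_w(0))/\lambda$ is called the filter preconditioner with weight $w$.*

By Theorem 1 a), $s_w$ is an indefinite polynomial preconditioner.

**Corollary 1.** *Let $s\in\Pi_{l-1}$ be an indefinite polynomial preconditioner with image $\bar S$. Set $w=\bar\alpha/\bar\beta$, and scale $s$ so that $\bar\alpha=2\epsilon(w)$. Then there are $t_+,t_-\ge0$ such that*

$$\hat S=\bigl([\bar a,\bar b]+t_+\bigr)\cup\bigl([\bar c,\bar d]-t_-\bigr)$$

*contains the image of $S$ under $\lambda s_w(\lambda)$ and has the same gap as that image. If $t_+=t_-=0$, then $s=s_w$.*

**Proof:** Let $\hat S$ be the set $[1-\epsilon,1+\epsilon]\cup[-1-\epsilon/w,-1+\epsilon/w]$, shifted by $-P_w(0)$. Its intervals have the lengths $\bar\alpha$ and $\bar\beta$. By Theorem 1 a), it contains the stated image and has the same gap. For $p=\lambda s$, Theorem 1 b) yields

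$$\bar a\le p(a)=\int_0^ap'\le P_w(a)-P_w(0).$$

Thus $t_+\ge0$, and likewise $t_-\ge0$. If both vanish, then $p+P_w(0)$ solves (6) and so equals $P_w$. ■

**Remark 1.** For $\mu<1$, an affine change of the values shows that

$$\gamma_l(\mu,w)=\frac{1-\mu}{2}\,\min\Bigl\{\max_S W\,|\operatorname{sgn}-P|\ \Big|\ P\in\Pi_l,\ P(0)=-\frac{1+\mu}{1-\mu}\Bigr\}.$$

Hence a multiple of $s_w$ solves (2) when $\mu$ equals

$$\mu(w)=-\frac{1+P_w(0)}{1-P_w(0)} . \tag{8}$$

By the strong unicity theorem [2, Chapter 3], there is a $C>0$ such that

$$\gamma_l(\mu,w)\ge\tfrac12(1-\mu)\,\epsilon(w)+C\,|\mu-\mu(w)|$$

for $\mu$ near $\mu(w)$, with equality at $\mu(w)$. Therefore $\gamma_l$ is not differentiable at any point of the curve (8).

## 4. Translation of one of the two intervals

We now study the sign of $(\partial_a+\partial_b)G$. Set

$$u=\log\frac{\alpha+\delta}{\alpha},\qquad v=\log\frac{\beta+\delta}{\beta},\qquad h=\frac{u+v}2,\qquad \tau=\frac{u-v}2\in(-h,h).$$

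The number $e^{-2h}$ is a cross ratio of the endpoints, and $h^*=h$.

For fixed $h$, let $\langle\cdot\rangle$ denote the mean over $x\in\mathbb R$ with respect to $(\cosh x+\cosh h)^{-1/2}dx$. Define $f$ and $\psi$ on $\mathbb R$ by

$$f(\tau)=\tanh\psi(\tau)=\Bigl\langle\tanh\frac{x+\tau}{2}\Bigr\rangle .$$

**Lemma 3.**

*a) $\psi$ is odd, and $0<\psi'<1/2$.*

*b) $\psi(\tau)\le(\tau/h)\,\psi(h)\le\tau/4$ for $0\le\tau\le h$.*

**Proof:** Write $T=\tanh\frac{x+\tau}2$. The weight is even, so $f$ is odd. Moreover, $0<2f'=1-\langle T^2\rangle<1-f^2$. This proves a).

For b), we derive a differential equation for $f$. With $T_0=\tanh\frac x2$, one has

$$(\cosh x+\cosh\tau)\,T_x=\cosh\tau-T\sinh\tau,\qquad (T-T_0)\sinh x=T\sinh\tau-\cosh\tau+1 .$$

Since $T-T_0=O(e^{-|x|})$, integration by parts gives

$$\langle(\cosh x+\cosh h)(T-T_0)_x\rangle=-\tfrac12\langle(T-T_0)\sinh x\rangle .$$

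Put $\Delta=\cosh h-\cosh\tau$. Using $f'=\langle T_x\rangle$ and $\Delta=(\cosh x+\cosh h)-(\cosh x+\cosh\tau)$, we obtain

$$2\Delta f'=C-\cosh\tau+f\sinh\tau \tag{9}$$

with $C$ independent of $\tau$. Setting $\tau=h$ shows that $C=\cosh h-f(h)\sinh h\in(0,\cosh h)$.

Let $\nu=\psi(h)/h\in(0,1/2)$ and $E=\sqrt\Delta\,(f-\tanh\nu\tau)$. By (9), we have $E'=Q/(4\sqrt\Delta\cosh^2\nu\tau)$ on $(0,h)$, where

$$Q(\tau)=(C-4\nu\cosh h)+C\cosh(2\nu\tau)-\cosh((1-2\nu)\tau)+(4\nu-1)\cosh\tau .$$

The value of $C$ gives $Q(h)=0$. Since $E(0)=E(h)=0$, the function $Q$ also has a zero $\tau_1\in(0,h)$.

Now apply Descartes' rule for exponential sums [12, Part V] to the even function $Q$. Its positive zeros, counted with multiplicity, number at most the sign changes of its coefficients, ordered by frequency.

If $\nu>1/4$, the signs are $-,-,+,+$. If $\nu=1/4$, there are at most two terms and the constant term is nonzero. Both cases allow only one zero, and hence $\nu<1/4$.

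The three nonconstant terms then have the signs $+,-,-$. So $\tau_1$ and $h$ are the only positive zeros, they are simple, and $Q<0$ for large $\tau$. It follows that $E$ decreases on $(0,\tau_1)$ and increases on $(\tau_1,h)$. Thus $E\le0$, which proves b). ■

The next lemma is Hadamard's variational formula, written in terms of

$$\Phi(\tau)=1+e^{2\psi(\tau)-\tau-h}.$$

By Lemma 3 a), $\Phi$ is strictly decreasing.

**Lemma 4.** *One has $\partial_bG<0<\partial_aG$, and*

$$\frac{\xi-d}{a-\xi}=e^{2\psi(\tau)},\qquad \frac{\partial_aG}{|\partial_bG|}=\frac ba\,\frac{\Phi(\tau^*)}{\Phi(\tau)} . \tag{10}$$

**Proof:** Substitute $(y-d)/(a-y)=e^{x+\tau}$. Then $dy/\sqrt H$ becomes a constant multiple of $(\cosh x+\cosh h)^{-1/2}dx$, and $(2y-a-d)/\delta=\tanh\frac{x+\tau}2$. This gives the first identity.

For $e\in\{a,b\}$ and $x\in\{0,\infty\}$, define $m_e(x)>0$ by $g_S(y,x)\sim m_e(x)\sqrt{|y-e|}$ as $y\to e$ in $\mathbb R\setminus S$. In particular, $m_e(\infty)=2|e-\xi|/\sqrt{|H'(e)|}$.

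Let $S_t$ arise from $S$ by extending $[a,b]$ at $e$ by the length $t$. By the Riesz decomposition, $G(S)-G(S_t)$ is the integral of $g_S(y,0)$ against the equilibrium measure of $S_t$. Proposition 1 a) gives

$$G(S)-G(S_t)\sim\frac{m_e(0)m_e(\infty)}{2\pi}\int_0^t\sqrt{\frac{y}{t-y}}\,dy=\frac t4\,m_e(0)m_e(\infty).$$

Hence $\partial_aG=\frac14m_a(0)m_a(\infty)$ and $\partial_bG=-\frac14m_b(0)m_b(\infty)$.

Let $k^2=1-e^{-2h}=\frac{(a-d)(b-c)}{(a-c)(b-d)}$. Then

$$\frac{m_b(\infty)}{m_a(\infty)}=\frac1k\,\frac{(b-\xi)(a-d)}{(a-\xi)(b-d)}=\frac1k\Bigl(1+\frac{b-a}{b-d}\,\frac{\xi-d}{a-\xi}\Bigr)=\frac{\Phi(\tau)}k .$$

Finally, $g_S(y,0)=g_{S^*}(1/y)$. The same formula for $S^*$ therefore gives $m_a(0)/m_b(0)=(b/a)\Phi(\tau^*)/k$, and (10) follows. ■

**Theorem 2.** *Each of the following conditions implies $(\partial_a+\partial_b)G>0$:*

*(i) $\alpha\ge\beta$.*

*(ii) $\alpha\le\beta$ and $\alpha^*\ge\beta^*$.*

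*(iii) $\rho_+(S)\le19$.*

*The reflected statements hold for a translation of $[c,d]$ to the left.*

**Proof:** We must show that the second quotient in (10) exceeds 1. In case (ii), this is clear from $\tau^*\le0\le\tau$.

In general, $\tau^*<h$ and $b/a>(b-d)/(a-d)>1+e^{-u}$. Therefore

$$\frac ba\,\Phi(\tau^*)>(1+e^{-u})\bigl(1+e^{-u-v+2\psi(h)}\bigr)>1+e^{-u}\bigl(1+e^{-v+2\psi(h)}\bigr).$$

Since $\Phi(\tau)=1+e^{-u+2\psi(\tau)}$, it suffices to prove

$$e^{2\psi(\tau)}\le1+e^{-v+2\psi(h)}. \tag{11}$$

This holds if $\tau\le0$, which is case (i).

Now assume (iii), and let $\theta=\tau/h\in(0,1)$. Set $\eta=-\theta\log\theta-(1-\theta)\log(1-\theta)$. The weighted inequality between arithmetic and geometric means, followed by Lemma 3 b), gives

$$1+e^{-v+2\psi(h)}\ge e^{\eta-\theta v+2\theta\psi(h)}\ge e^{\eta-\theta v}\,e^{2\psi(\tau)} .$$

Thus (11) holds unless $v>\eta/\theta$. In that case, $1-e^{-v}>1-\theta$ and

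$$u=\frac{1+\theta}{1-\theta}\,v>\frac{1+\theta}{1-\theta}\log\frac1\theta+\Bigl(1+\frac1\theta\Bigr)\log\frac1{1-\theta}>3+\log\frac1{1-\theta}.$$

Here the last step uses $\log(1/\theta)>2(1-\theta)/(1+\theta)$ and $-\log(1-\theta)>\theta$. It follows that

$$\rho_+(S)=(e^u-1)(1-e^{-v})>e^3-1>19,$$

contrary to (iii). ■

## 5. Optimal indefinite polynomial preconditioners

We can now prove the main result.

**Theorem 3.** *Let $s\in\Pi_{l-1}$ be an indefinite polynomial preconditioner, and let $w$ be given by (3).*

*a) If (4) holds, then $\kappa(s_w)<\kappa(s)$, unless $s$ is a positive multiple of $s_w$.*

*b) For all $l$ and $S$, one has $\kappa(s_w)\le\kappa(s)^{1/2}$.*

**Proof:** Scale $s$ and define $\hat S$ as in Corollary 1, so that $\kappa(s_w)\le e^{-G(\hat S)}$. We pass from $\bar S$ to $\hat S$ by translating first one interval and then the other.

a) By (4), $\rho_\pm(S)<\delta^2/(\alpha\beta)\le4/l^2$. Lemma 2 shows that the image of $S$ under $\lambda s_w$ satisfies $\rho_\pm\le e^4/4<19$.

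The quantities $\rho_\pm$ increase with the gap and decrease with the lengths of the intervals. By Corollary 1, the bound $\rho_\pm<19$ therefore holds for $\hat S$ and for every set on the path from $\bar S$ to $\hat S$. Theorem 2 (iii) now gives $G(\hat S)>G(\bar S)$, unless $t_+=t_-=0$. In the latter case, $s=s_w$.

b) By reflection, we may assume $\bar\alpha\le\bar\beta$. Translate the negative interval first. By Theorem 2 (i), this does not decrease $G$. While the positive interval is translated, $\alpha^*$ decreases and $\beta^*$ is constant.

If $\alpha^*\ge\beta^*$ holds for $\hat S$, it thus holds throughout the second translation. Theorem 2 (ii) then gives $G(\hat S)\ge G(\bar S)$.

Otherwise, Lemma 1 b) applies to $\hat S$. Since both translations increase $\chi$, we conclude from Lemma 1 a) that

$$G(\hat S)\ge\operatorname{artanh}\chi(\hat S)\ge\operatorname{artanh}\chi(\bar S)\ge\tfrac12G(\bar S).\qquad■$$

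Let $\kappa_{\rm opt}$ be the infimum of $\kappa(s)$ over all indefinite polynomial preconditioners in $\Pi_{l-1}$, and let $\kappa_{\rm fil}=\inf_{w>0}\kappa(s_w)$.

**Corollary 2.** *One always has $\kappa_{\rm opt}\le\kappa_{\rm fil}\le\kappa_{\rm opt}^{1/2}$. If (4) holds, then $\kappa_{\rm opt}=\kappa_{\rm fil}$, and every optimal $s$ has the following properties.*

*a) It is a positive multiple of $s_w$, and its parameters (3) satisfy $\mu=\mu(w)$.*

*b) The error function of (2) has at least $l+2$ extremal points, and $\gamma_l$ is not differentiable at $(\mu,w)$.*

*c) $\lambda s(\lambda)$ is strictly increasing on $[d,a]$, and $s>0$ on all of $[c,b]$.*

**Proof:** The assertions about $\kappa_{\rm fil}$ follow from Theorem 3. For optimal $s$, the proof of Theorem 3 a) shows that $s=s_w$ and $\bar S=\hat S$ after scaling. This gives a). Parts b) and c) follow from Remark 1 and from Theorem 1 and its proof. ■

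**Remark 2.** By c), an optimal $s(A)$ remains positive definite under (4) even if $A$ has eigenvalues inside the estimated gap. Note also that (4) and the polynomials $P_w$ do not depend on the position of the origin in the gap. The same family therefore contains the optimal preconditioners for all shifted matrices $A-\sigma I$ with $d<\sigma<a$.

## 6. Sharpness of the bounds

**Theorem 4.** *Let $l\ge2$.*

*a) For every $\eta>0$, there is a set (1) with*

$$\frac{\log\kappa_{\rm fil}}{\log\kappa_{\rm opt}}\le\frac{l+1}{l+2\sqrt{\lfloor l^2/4\rfloor}}+\eta .$$

*b) There is a set (1) with $\kappa_{\rm opt}<\kappa_{\rm fil}$ and $l(a-d)\le C_0\sqrt{(b-a)(d-c)}$, where $C_0$ is an absolute constant.*

The fraction in a) is less than 1 for every $l\ge2$, and it tends to $1/2$ as $l\to\infty$.

**Proof:** In both parts, we construct a good preconditioner and then bound all filter preconditioners along a sequence of sets. The weight $w$ may vary arbitrarily along the sequence, so we are free to pass to subsequences.

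For $p$ a positive multiple of $\lambda s_w$, let $g_+$ and $g_-$ be the Green's functions of $[\bar a,\bar b]$ and $[\bar c,\bar d]$. Put $X=g_+(\bar d)$ and $Y=g_-(\bar a)$. Recall that $p$ maps $[d,a]$ increasingly onto $[\bar d,\bar a]$. By Lemma 1 c),

$$G(\bar S)\le\frac X{X+Y}\,g_-(0). \tag{12}$$

**Part a).** Let $m=\lceil l/2\rceil$ and $n=l-m$. Fix $L>m/n$, and consider

$$S=[R,R+R^{1-L}]\cup[-3,-1],\qquad R\to\infty .$$

Write $g=\operatorname{arcosh}2$ and $q(\lambda)=T_m(\lambda+2)$. The polynomial

$$q(\lambda)(1-\lambda/R)^n-q(0)+(q(0)+1)\lambda/R$$

belongs to $\Pi_l$ and vanishes at 0. It tends uniformly to $q-q(0)$ on $[-3,-1]$. Since $m<Ln$, it tends uniformly to 1 on the positive interval. Proposition 1 c) yields

$$\liminf\,(-\log\kappa_{\rm opt})\ge\operatorname{arcosh}q(0)=mg. \tag{13}$$

Now let $p$ be a multiple of $\lambda s_w$ with $\bar\beta=2$. The oscillation on $[-3,-1]$ is a norm on $\lambda\Pi_{l-1}$. We may thus assume that $p$ converges to a polynomial of exact degree $k$, where $1\le k\le l$. Proposition 1 b), in its one-interval form, gives $\limsup g_-(0)\le kg$.

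On $[0,R]$, we have $0\le p\le\bar a$. Markov's inequality gives $|p^{(k)}(0)|=O(\bar aR^{-k})$, while $p^{(k)}(0)$ has a nonzero limit. Hence $Y\ge k\log R-O(1)$.

Set $j=l+1-k$. By Hurwitz's theorem, $p'=q_1q_2$, where $q_1$ has $k-1$ zeros, all bounded, and $\deg q_2\le j-1$. Consequently,

$$\max_{[d,a]}|q_1|=O(1)\min_{[a,b]}|q_1|,\qquad \max_{[d,a]}|q_2|=O\bigl((R/\alpha)^{j-1}\bigr)\max_{[a,b]}|q_2| .$$

Markov's inequality also gives $|p'|\le l^2\bar\alpha/\alpha$ on $[a,b]$. Integrating $p'$ over $[d,a]$, we find $\bar\delta/\bar\alpha=O((R/\alpha)^j)$. Thus $X\le Lj\log R+O(1)$.

From (12) and the Cauchy–Schwarz inequality, we obtain

$$\limsup G(\bar S)\le\frac{g}{1/k+1/(Lj)}\le\frac{(l+1)\,g}{(1+L^{-1/2})^2}.$$

Divide by (13) and let $L$ decrease to $m/n$. The bound becomes $(l+1)/(\sqrt m+\sqrt n)^2$, which is the fraction in a).

**Part b).** Let $K\to\infty$ and $K/l\to0$, and take

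$$a=2K/l,\qquad d=-1/(2Kl),\qquad b=a+1,\qquad c=d-1 .$$

Set $n=2\lfloor0.495\,l\rfloor$ and

$$q(\lambda)=T_{n/2}\Bigl(1+\frac{2(a-\lambda)(\lambda-d)}{1+\delta}\Bigr).$$

Then $q$ maps both intervals onto $[-1,1]$, and $q(0)\to\cosh0.99<2$.

By Jackson's theorem [2], there is a $\phi\in\Pi_{l-n}$ with $\phi=1+O(1/K)$ on $[c,0]$ and $\phi=O(1/K)$ on $[a,b]$. The polynomial $(q-2)\phi-(q(0)-2)\phi(0)$ vanishes at 0. It equals $q-q(0)+o(1)$ on $[c,d]$ and $2-q(0)+o(1)$ on $[a,b]$. By Proposition 1 c),

$$\liminf\,(-\log\kappa_{\rm opt})\ge0.99. \tag{14}$$

Next, let $S'=[4a/9,b]\cup[c,d]$. In its gap, $(b-y)(y-c)\to1$ uniformly. Proposition 1 a) therefore gives

$$l\,g_{S'}(0)\to\frac23,\qquad K\,\omega_{S'}(0)\to\frac3{2\pi}<0.48 .$$

Suppose that $U$ is as in Proposition 1 b), with $U\le0$ on $[c,d]$ and $U\le M$ on $[4a/9,b]$, where $M\ge0$. Then

$$U(0)\le\tfrac23+0.48\,M/K+o(1). \tag{15}$$

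Now let $p=\lambda s_w$, and let $Z$ be the maximum of $g_{\bar S}$ on $[\bar d,\bar a]$. Lemma 1 b), applied to shifts of $S$, shows that $g_S\le\delta/2$ on $[d,a]$. Since $g_{\bar S}\circ p\le l\,g_S$, we have $Z\le K+o(1)$.

If $Z\le K/2$, then (15) with $U=g_{\bar S}\circ p$ gives $G(\bar S)\le0.91+o(1)$.

Suppose instead that $Z>K/2$. Since $X,Y\ge Z$, both $\bar\alpha/\bar\delta$ and $\bar\beta/\bar\delta$ tend to 0. Thus $g_+=X+o(1)$ on $[\bar c,\bar d]$ and $g_-=Y+o(1)$ on $[\bar a,\bar b]$. The function (5), formed for $\bar S$, is then $o(1)$ on $\bar S$, so it differs from $g_{\bar S}$ by $o(1)$ everywhere. Evaluating it at the midpoint of the gap, we get

$$N:=\frac{XY}{X+Y}\le Z+\log2+o(1)\le K+O(1).$$

Moreover, by Lemma 2,

$$X=\log(4\rho_+(\bar S))+o(1)\le2l\delta+o(1)=4K+o(1).$$

Apply (15) to $U=g_-\circ p$ with $M=Y+o(1)$, and insert the result in (12). Since $X/(X+Y)=1-N/X$, this yields

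$$G(\bar S)\le\frac23\Bigl(1-\frac NX\Bigr)+0.48\frac NK+o(1)\le\frac23+\Bigl(0.48-\frac16\Bigr)\frac NK+o(1)\le0.98+o(1).$$

Comparison with (14) shows that $\kappa_{\rm opt}<\kappa_{\rm fil}$ whenever $K$ is sufficiently large and $K/l$ is sufficiently small. Fix such a $K\ge1$. For all large $l$, we then have an example with $\alpha=\beta=1$ and $l\delta\le3K$. The finitely many remaining degrees are covered by part a). ■

**Remark 3.** If $(\partial_a+\partial_b)G$ were always positive, the proof of Theorem 3 a) would apply without (4). So Theorem 4 also shows that moving an interval away from the origin can increase the asymptotic convergence factor.

## 7. A numerical example

The computations in [7, Section 8] concern $S=[0.01,0.99]\cup[-0.59,-0.1]$ and $l=2,\dots,10$. Condition (4) reads $l\le12$, so Corollary 2 covers all these cases.

For $l=2$, Table 1 of [7] lists $\kappa_{\rm opt}=0.948$, attained at $(\mu,w)=(-1.92,0.65)$. Consider instead $s(\lambda)=1-\lambda$, for which

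$$\bar S=[0.0099,0.25]\cup[-0.9381,-0.11],\qquad \mu\approx-4.03,\quad w\approx0.29 .$$

The error alternates at $c,d,a,1/2,b$, so $s$ is a multiple of a filter preconditioner.

For $\bar S$, one finds $0<\tau<0.135$. Lemma 3 b) and (10) give $\bar\xi<-0.048$. On $[0,\bar a]$, we have $\bar H(y)\le0.166^2(\bar a-y)$. Hence

$$G(\bar S)=\int_0^{\bar a}\frac{y-\bar\xi}{\sqrt{\bar H(y)}}\,dy\ge\frac{2\sqrt{\bar a}\,(0.048+2\bar a/3)}{0.166}>0.0654 .$$

Thus $\kappa_{\rm opt}<0.937$, and the tabulated value is not the minimum. A possible explanation is that a search in two variables stalls on the curve (8), along which $\gamma_l$ has a kink. We have not recomputed the other entries of the table.

## 8. Conclusions

Under the degree bound (4), the parameter $\mu$ in Freund's construction is redundant. Every optimal indefinite polynomial preconditioner is then obtained from a best weighted approximation to the sign function by subtracting its value at the origin. It can be computed with a standard Remez algorithm and a search over $w$ alone. For larger degrees, this one-parameter family attains at least half of the optimal rate, and no larger fraction holds for all degrees and all pairs of intervals.

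Two questions remain open. We have not determined the best constant in (4), and we have no closed formula for the optimal weight $w$.

## References

[1] Ashby, S.F., Manteuffel, T.A., Saylor, P.E.: Adaptive polynomial preconditioning for Hermitian indefinite linear systems. *BIT* **29**, 583–609 (1989)

[2] Cheney, E.W.: Introduction to approximation theory. New York: McGraw-Hill 1966

[3] de Boor, C., Rice, J.R.: Extremal polynomials with application to Richardson iteration for indefinite linear systems. *SIAM J. Sci. Stat. Comput.* **3**, 47–57 (1982)

[4] Eiermann, M., Li, X., Varga, R.S.: On hybrid semi-iterative methods. *SIAM J. Numer. Anal.* **26**, 152–168 (1989)

[5] Eremenko, A., Yuditskii, P.: Polynomials of the best uniform approximation to sgn(x) on two intervals. *J. Anal. Math.* **114**, 285–315 (2011)

[6] Fischer, B.: Polynomial based iteration methods for symmetric linear systems. Chichester, Stuttgart: Wiley-Teubner 1996

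[7] Freund, R.: On polynomial preconditioning for indefinite Hermitian matrices. Technical Report 89.32, RIACS, NASA Ames Research Center, August 1989

[8] Freund, R.: On polynomial preconditioning and asymptotic convergence factors for indefinite Hermitian matrices. *Linear Algebra Appl.* **154–156**, 259–288 (1991)

[9] Henson, H., Morgan, R.B.: Polynomial preconditioning for indefinite matrices. arXiv:2510.14816 (2025)

[10] Parks, T.W., McClellan, J.H.: Chebyshev approximation for nonrecursive digital filters with linear phase. *IEEE Trans. Circuit Theory* **19**, 189–194 (1972)

[11] Parks, T.W., Rabiner, L.R., McClellan, J.H.: On the transition width of finite impulse-response digital filters. *IEEE Trans. Audio Electroacoust.* **21**, 1–4 (1973)

[12] Pólya, G., Szegő, G.: Problems and theorems in analysis II. Berlin, Heidelberg, New York: Springer 1976

[13] Ransford, T.: Potential theory in the complex plane. Cambridge: Cambridge University Press 1995

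[14] Schiefermayr, K.: Estimates for the asymptotic convergence factor of two intervals. *J. Comput. Appl. Math.* **236** (2011); arXiv:1306.5866
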